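# Bayesian Dynamic Pricing in Queueing Systems Can Require Arbitrarily Many Belief Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afèche and Ata (2013) study pricing in an observable $M/M/1$ queue whose share of patient customers takes one of two values, unknown to the provider. For a buffer of two they prove that one belief threshold is optimal. For a general buffer they report, on numerical evidence, that each queue length has at most one threshold, and none where the two known-scenario policies agree. We show that this structure fails and that no bounded number of thresholds restores it. For every load $\rho<1$, there are instances in which both known-scenario policies first reject at queue length $N$, yet the optimal Bayesian action at that queue length changes at least $(2\sqrt{1-\rho}-o(1))N$ times as the belief increases, where $N\to\infty$. The number of changes is also unbounded at $\rho=1$. Two further constructions apply at every load. First, the Bayesian queue can exceed the common known-scenario maximum by a constant fraction. Second, following the known-scenario policies where they agree can multiply regret by an arbitrarily large factor, already with a buffer of three. All the constructions use small discount rates.

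*Key words:* Bayesian learning; belief thresholds; dynamic pricing; lower bounds; queueing

## 1. Introduction

A provider who is unsure which of two demand scenarios she faces has a natural way to price her queue. She solves the problem for each scenario. Where the two solutions agree, she uses their common price. Where they differ, she chooses between them by comparing her belief with a threshold.

Afèche and Ata (2013) prove that this procedure is optimal when the system holds at most two customers. Their numerical study indicates that it remains optimal without a buffer limit (their Observation 2), which gives the Bayesian policy its *zone structure*. We ask two questions. How many belief thresholds can the optimal policy need? How much can the provider lose by following the two known-scenario policies where they agree?

We work in their model and obtain three answers.

1. **Thresholds.** At any fixed load below one, a single queue length can have a number of belief thresholds that is linear in the system size. At load one the number is unbounded. This happens at a queue length where Observation 2 predicts no threshold (Proposition 3, our main result).
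2. **Revenue.** At any load, for suitable instances with a small discount rate $\beta$, the best policy that respects agreement never experiments, whereas the optimal policy eliminates almost all of that policy's regret. For a fixed load and a fixed bound of at least two on the known-scenario system size, the worst-case loss has order $\beta^{-1/2}$ in units of the service reward (Propositions 1 and 2).
3. **System size.** At any load, the Bayesian queue can grow beyond both known-scenario maxima by a constant fraction. At loads of at least one the examples use only positive prices. As the load tends to zero the ratio is unbounded, with the provider paying customers to join long queues (Proposition 4).

These examples contradict no proposition of Afèche and Ata. They show that the buffer limit in their threshold theorem cannot be raised, even by one.

## 2. Literature Review

The observable queue with priced admission goes back to Naor (1969), and Chen and Frank (2001) let the price depend on the queue length. The closest work is Afèche and Ata (2013), from which we take the model, the Bellman equation, and the conjectured structure. We know of no earlier published proof or disproof of their Observation 2, and of no growing lower bound on the number of thresholds in their model.

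*Learning in queues.* Later work mostly bounds the regret of learning algorithms. Examples are Cohen et al. (2024) for admission control and Chen et al. (2026) for congestion-dependent pricing. These results do not describe the exact Bayesian optimum.

*Actions chosen only for information.* It is known that efficient learning may call for actions that are attractive only as experiments (Agrawal et al. 1989, Lattimore and Szepesvári 2017). Ghosh et al. (2021) construct a decision process whose Bayes-optimal actions are optimal in no scenario. Such examples choose their rewards and signals freely. Here every experiment has the same signal distribution, delay costs are linear, and an instance has only seven parameters however large the queue is. The many thresholds must therefore come from the queueing dynamics.

*Methods.* In our limits the belief evolves as in the Poisson bandits of Keller and Rady (2010, 2015). Viewing the value of information as a subsidy to experimentation is familiar from Bolton and Harris (1999) and Moscarini and Smith (2001). Section 4 uses the standard devices of two nearby scenarios and a test followed by commitment.

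## 3. Model

We measure time so that the service rate is one. The arrival rate $\lambda$ then equals the load $\rho$. Revenue is discounted at rate $\beta>0$. Service is worth $R$ to every customer. Patient and impatient customers have delay costs $c_L$ and $c_H$, where $0<c_L<c_H<R$.

An arrival to the empty system pays $R$. At queue length $n\ge1$ the provider has three actions:

- price *low*, at $P_L(n)=R-nc_H$, which everyone accepts;
- price *high*, at $P_H(n)=R-nc_L$, which only patient customers accept;
- *reject* the arrival.

The patient share is $q_p$ (pessimistic) or $q_o$ (optimistic), with $0<q_p<q_o<1$. Let $\alpha$ be the probability of $q_o$, and let $q(\alpha)=\alpha q_o+(1-\alpha)q_p$. A purchase or a refusal at the high price changes the belief to, respectively,
$$\bar\alpha=\frac{\alpha q_o}{q(\alpha)},\qquad \underline\alpha=\frac{\alpha(1-q_o)}{1-q(\alpha)}.$$

Let $v_n(\alpha)$ be the optimal expected discounted revenue. The gains from pricing low and high, relative to rejecting, are
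$$L_n(\alpha)=P_L(n)+v_{n+1}(\alpha)-v_n(\alpha),$$
$$H_n(\alpha)=q(\alpha)[P_H(n)+v_{n+1}(\bar\alpha)]+(1-q(\alpha))v_n(\underline\alpha)-v_n(\alpha).$$
Put $\phi_0=L_0$, $\phi_n=\max\{L_n,H_n,0\}$ for $n\ge1$, and $v_{-1}=v_0$. Equations (31)–(32) of Afèche and Ata become
$$\beta v_n=v_{n-1}-v_n+\lambda\phi_n,\qquad n\ge0.\tag{1}$$
Each $v_n$ is a supremum of affine functions of $\alpha$, hence convex. Since $0\le v_n\le\lambda R/\beta$, rejection is strictly optimal for all large $n$. The beliefs $0$ and $1$ give the known scenarios.

We use three definitions.

- An instance has *known size $N$* if, in each known scenario, rejection is strictly suboptimal for $1\le n<N$ and strictly optimal for $n\ge N$.
- Queue length $n$ has *at least $K$ belief thresholds* if there are beliefs $\alpha_0<\dots<\alpha_K$ at which the optimal action at $n$ is unique and consecutive actions differ.
- Fix an optimal stationary policy for each known scenario. A *consensus policy* takes their common action at every queue length where they agree. Elsewhere it may depend on the entire history.

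Observation 2 asserts that the optimal Bayesian policy is a consensus policy with at most one threshold per queue length.

We compare $v$ with the *reference policy of size $k$*, which prices low for $n<k$ and rejects for $n\ge k$. Its value $b_n$ does not depend on the belief. Define
$$m_n=P_L(n)+b_{n+1}-b_n,\qquad \tilde m_n=m_n\mathbf 1\{n<k\},\qquad u_n=v_n-b_n\ge0.$$
Subtracting $\beta b_n=b_{n-1}-b_n+\lambda\tilde m_n$, with $b_{-1}=b_0$, from (1) gives
$$\beta u_n=u_{n-1}-u_n+\lambda(\phi_n-\tilde m_n),\tag{2}$$
$$L_n=m_n+u_{n+1}-u_n,\qquad H_n=q(\alpha)[L_n+n(c_H-c_L)]+s_n,\tag{3}$$
where the effect of learning is
$$s_n(\alpha)=q(\alpha)[u_{n+1}(\bar\alpha)-u_{n+1}(\alpha)]+(1-q(\alpha))[u_n(\underline\alpha)-u_n(\alpha)].$$
Thus $u$ is the value of the same control problem with the following *excess rewards* per arrival for pricing low, pricing high, and rejecting:
$$m_n-\tilde m_n,\qquad q(\alpha)[m_n+n(c_H-c_L)]-\tilde m_n,\qquad-\tilde m_n.\tag{4}$$

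**Lemma 1.**

*(i) If $u_n,u_{n+1}\le B$ at all beliefs, then $|s_n|\le(q_o-q_p)B$. Also $s_n(0)=s_n(1)=0$.*

*(ii) Let $n\ge k$. Then $m_{n+1}-m_n\le-c_H+\beta\lambda R$. At any belief where $\phi_{n+1}=0$, we have $u_{n+1}-u_n=-\beta u_{n+1}\le0$.*

*(iii) Fix $k,\lambda,c_H$, and prescribe values of $m_k$ that converge as $\beta\to0$. For small $\beta$, some $R$ produces the prescribed value, and the limits of $R,m_0,\dots,m_k$ satisfy*
$$m_n=m_k+(k-n)c_H+\lambda\tilde m_{n+1}\quad(n<k),\qquad R=m_k+kc_H+\lambda m_0.\tag{5}$$

All proofs are in the appendix.

## 4. Analysis of a Small Buffer System

The system starts empty. The *regret* of a policy at prior $\alpha$ is $\alpha v_0(1)+(1-\alpha)v_0(0)$ minus its expected discounted revenue. Let $\mathrm{Reg}^*$ be the least regret of any policy, and $\mathrm{Reg}^c$ the least regret of a consensus policy.

**Proposition 1.** *Fix $\lambda>0$ and $\delta\in(0,1)$. There is $c>0$ such that, for every sufficiently small $\beta$, some instance of known size two has the following properties at prior $1/2$.*

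*(i) Never pricing high is optimal among consensus policies.*

*(ii) $\mathrm{Reg}^c\ge cR\beta^{-1/2}$.*

*(iii) A policy that keeps the queue length at most three has regret at most $\delta\,\mathrm{Reg}^c$.*

In these instances the scenarios disagree only at $n=1$. Experimenting there is too costly if the scenario is pessimistic. At $n=2$ both scenarios reject, but only narrowly, so the same information is almost free.

The conclusion also holds if a buffer of three is imposed. The optimal action at $n=2$ is then to reject at both extreme beliefs but not at some belief between them. Hence Proposition 3 of Afèche and Ata does not extend from a buffer of two to a buffer of three.

The order of the loss $\mathrm{Reg}^c-\mathrm{Reg}^*$ in Proposition 1 is the largest possible.

**Proposition 2.** *Fix $\lambda>0$ and $N$. There is $C$ such that $\mathrm{Reg}^c\le CR\beta^{-1/2}$ for every $\beta\le1$, every prior, and every instance whose known-scenario policies reject at all $n\ge N$.*

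## 5. General Buffer System

In §5.1 we reduce the Bellman equation to a single equation in the belief. In §5.2 we use that equation to count thresholds.

### 5.1. Optimal Dynamic Pricing with a Rare Customer Type

Suppose that one customer type has share $\eta y_o$ in the optimistic scenario and $\eta y_p$ in the pessimistic one, and that $\beta=\eta/\theta$. The positive numbers $y_o,y_p,\theta$ stay fixed as $\eta\to0$. We identify the belief with $y=\alpha y_o+(1-\alpha)y_p$ and put
$$\nu(y)=(y_p-y)(y-y_o),\qquad \hat y=y+\nu(y)/y.$$
Observing the rare type moves the belief to $\hat y$. Observing the common type moves it to $y-\eta\nu(y)/(1-\eta y)$. For convex $g$, define
$$\mathcal Lg(y)=y\,[g(\hat y)-g(y)-(\hat y-y)g'(y)]\ge0.\tag{6}$$
At an interior point where $g$ is not differentiable, the one-sided derivatives give the one-sided limits of $\mathcal Lg$.

**Lemma 2.** *Suppose that $u$ is bounded uniformly in $n,y,\eta$, and that $u_{n+1}-u_n\to0$ uniformly in $y$ for each $n$. Along some sequence $\eta\to0$, all the functions $u_n/\theta$ converge pointwise to one convex function $g$. Let $S=\theta\mathcal Lg$. If $y_\eta$ tends to an interior belief $y$, then every limit point of $s_n(y_\eta)/\eta$ lies between $S(y+)$ and $S(y-)$.*

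We set $S=0$ at the two endpoints. We call a belief *regular* if it is an endpoint or a point where $g$ is differentiable.

Now let the impatient type be rare. Fix $N\ge2$, $d>0$, and $y_o<y_p$. Use the reference policy of size $N$, and take
$$c_H=1,\quad c_L=1-\eta,\quad q_o=1-\eta y_o,\quad q_p=1-\eta y_p,\quad m_N=-(N+d)\eta.\tag{7}$$
The last condition determines $R$ through Lemma 1(iii). As $\eta\to0$ we have $m_n\to\ell_n$ and $R\to N+\lambda\ell_0$, where
$$\ell_N=0,\qquad \ell_n-\ell_{n+1}=1+\lambda+\dots+\lambda^{N-n-1}.\tag{8}$$
In particular, all prices at $n\le N$ are positive for small $\eta$. Writing $x_+=\max\{x,0\}$, define
$$w_n=\frac{\lambda^{n+1}}{1+\lambda+\dots+\lambda^N},\qquad e(y)=\sum_{n=1}^{N-1}w_n(n-y\ell_n)_+,\qquad \sigma=\theta(y_p-y_o)e(y_o).$$

**Lemma 3.** *For small $\eta$, the instance (7) has known size $N$, and $L_N<0$ at every belief. Lemma 2 applies. At regular beliefs, $0\le S\le\sigma$ and*
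$$g=\sum_{n=1}^{N-1}w_n(n-y\ell_n+S)_++w_N(S-g-d)_+.\tag{9}$$
*If $y_\eta$ tends to an interior belief $y$, then the limit points of $H_N(y_\eta)/\eta$ lie between the one-sided limits of $S-g-d$ at $y$.*

The provider therefore prices high at $N$ when the value of information $S$ exceeds the opportunity cost $g+d$. She rejects when the inequality is reversed.

### 5.2. The Number of Belief Thresholds

**Proposition 3.**

*(i) Fix $\lambda<1$ and $\gamma<2\sqrt{1-\lambda}$. For every sufficiently large $N$, there is an instance of known size $N$ in which queue length $N$ has at least $\gamma N$ belief thresholds.*

*(ii) Let $\lambda=1$. For every $K$, there are $N$ and an instance of known size $N$ in which queue length $N$ has at least $K$ belief thresholds.*

*In both cases the action alternates between rejection and a positive high price. For a suitable prior, the system starting empty passes through this many alternations with positive probability.*

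The mechanism in part (i) is as follows. As the provider becomes more optimistic, she switches from the low price to the high price at successively shorter queues. Shorter queues occur geometrically more often. Each switch therefore multiplies the slope of $g$, and with it $S$, by about $1/\lambda$. The opportunity cost grows by the same factor, but gradually, between switches. When the two have comparable size, $S$ overtakes the cost at each switch and falls behind before the next.

Equation (9) itself permits at most $2N$ sign changes of $S-g-d$, as we check after the proof. In light traffic the construction thus extracts nearly all the thresholds that this limit can produce.

## 6. System Size Under the Optimal Bayesian Policy

Under the zone structure, an instance of known size $N$ never holds more than $N$ customers. Our last construction, in which the patient type is rare, shows that the excess can be proportional to $N$. Let
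$$\Lambda=1+\frac1{\lambda+\lambda^2}.$$

**Proposition 4.** *Fix $\lambda>0$ and integers $M\ge N\ge2$ with*
$$M-N<\frac{1+(\Lambda-1)(N-1)}{1+2\sqrt\Lambda}.\tag{10}$$
*There are an instance of known size $N$ and a prior such that, under every optimal Bayesian policy, the queue starting empty reaches length $M+1$ with positive probability. If $\lambda\ge1$, all prices on the path to that length are positive.*

At $\lambda=1$ the queue can exceed $8N/7$. For $N=2$, the right side of (10) tends to infinity as $\lambda\to0$. Hence no function of the known size alone bounds the Bayesian system size. In this light-traffic case the high prices at long queues are negative, which (1) allows.

## 7. Concluding Remarks

Agreement between the known-scenario policies identifies the better action once demand is known. It leaves open where information about demand is cheapest. A queue length at which both scenarios narrowly reject can be the best place to experiment, and the decision to experiment there depends on the pricing decisions at all shorter queues.

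Our results concern worst cases and are consistent with the zone structure holding for many parameter values. Proposition 3 uses nearly equal delay costs and a rare impatient type, and it measures the complexity of the exact optimum. The revenue loss is established separately, in Proposition 1.

Two questions remain open. We do not know whether the number of thresholds is unbounded at a fixed load above one. We also do not know whether it is $O(N)$ in every instance of known size $N$.

## Appendix. Proofs

### Proof of Lemma 1

(i) The beliefs $0$ and $1$ are never revised, so $s_n$ vanishes there. For $0<\alpha<1$,
$$q(\alpha)(\bar\alpha-\alpha)=(1-q(\alpha))(\alpha-\underline\alpha)=\alpha(1-\alpha)(q_o-q_p).$$
Thus $s_n$ is this quantity times a difference of two chord slopes. For a convex function from $[0,1]$ to $[0,B]$, every chord with an endpoint at $\alpha$ has slope in $[-B/\alpha,B/(1-\alpha)]$. This interval has length $B/(\alpha(1-\alpha))$.

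(ii) For $n\ge k$ we have $b_n=(1+\beta)b_{n+1}$. Hence $m_{n+1}-m_n=-c_H+\beta^2b_{n+2}$, and $b_{n+2}\le\lambda R/\beta$. The second claim is (2) at $n+1$.

(iii) Put $D_n=m_n-R+nc_H$ and $D_{-1}=0$. Differencing the equations for $b$ gives
$$(1+\beta)D_n=D_{n-1}+\lambda(\tilde m_{n+1}-\tilde m_n),\qquad0\le n\le k.$$
Conversely, a solution of this system yields the reference policy's value on setting $b_0=\lambda m_0/\beta$ and $b_{n+1}=b_n+D_n$.

Given $m_k$, this is a square linear system in $R,m_0,\dots,m_{k-1}$. At $\beta=0$ it is equivalent to $D_n=\lambda(\tilde m_{n+1}-m_0)$ for $0\le n\le k$, whose unique solution is (5). It is therefore nonsingular for small $\beta$, and its solution is continuous in $(\beta,m_k)$. ∎

### Proof of Proposition 1

Below, $c_1$ and $C$ denote positive constants that depend only on $\lambda$.

*The instance.* Take $k=2$, $c_H=3$, $c_L=2$, and $m_2=-2-\beta$. By (5), $m_1\to1$ and $R\to(2+\lambda)^2$. Put $A=m_1+1$. Fix $\kappa\in(0,1/6]$, to be chosen later, and set
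$$\varepsilon=\sqrt{\frac{\beta}{64\lambda\kappa}},\qquad q_p=\frac{m_1}{A}-\varepsilon,\qquad q_o=\frac{m_1}{A}+\kappa\varepsilon.$$
For small $\beta$, both shares lie in $[1/4,3/4]$. By (4), the excess reward of the high price is $A\varepsilon[\kappa\alpha-(1-\alpha)]$ at $n=1$ and $-q(\alpha)\beta$ at $n=2$.

Lemma 1(ii) gives $m_n+n<0$ for all $n\ge2$. In a known scenario $s_n=0$. Downward induction using (3) and Lemma 1(ii) then shows that rejection is strictly optimal at all $n\ge2$.

At $n=1$ the excess rewards show that the low price is optimal in the pessimistic scenario, where $u=0$, and the high price is optimal in the optimistic one. So the known size is two.

Write $U=u_0(1)$. Under the optimistic policy, state $1$ has stationary probability at least $\lambda/(1+\lambda+\lambda^2)$. Hence, for small $\beta$,
$$U\ge c_1\frac{\kappa\varepsilon}{\beta}=\frac{c_1}{8}\sqrt{\frac{\kappa}{\lambda\beta}}.\tag{11}$$

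*Consensus policies.* Let $\psi(\alpha)=\frac{A}{4\varepsilon}\big((\alpha-\tfrac12)_+\big)^2$. The posterior $\alpha'$ after a high offer has mean $\alpha$ and variance
$$\frac{\alpha^2(1-\alpha)^2(1+\kappa)^2\varepsilon^2}{q(\alpha)(1-q(\alpha))}\le2\varepsilon^2(1-\alpha).$$
Here we used $\alpha^2(1-\alpha)\le4/27$ and $q(1-q)\ge3/16$. The derivative $\psi'$ is Lipschitz with constant $A/(2\varepsilon)$, so $\mathbb E\psi(\alpha')-\psi(\alpha)\le A\varepsilon(1-\alpha)/2$. For a high offer at $n=1$, it follows that
$$\lambda\big[\text{excess reward}+\mathbb E\psi(\alpha')-\psi(\alpha)\big]\le\lambda A\varepsilon\Big[\kappa\alpha-\frac{1-\alpha}2\Big]\le\beta\psi(\alpha).$$
The last inequality holds for $\alpha\le3/4$ because the middle expression is nonpositive. It holds for $\alpha>3/4$ because $\beta\psi(3/4)=\lambda A\varepsilon\kappa$.

Every other action available to a consensus policy leaves the belief unchanged and has nonpositive excess reward. Thus accumulated discounted excess reward plus $e^{-\beta t}\psi(\alpha_t)$ is a supermartingale. Since $\psi(1/2)=0$, no consensus policy beats the reference policy, which is itself a consensus policy. This proves (i) and gives $\mathrm{Reg}^c=U/2$. Part (ii) follows from (11).

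*A better policy.* Price low at $n\le1$, price high at $n=2$, and reject at $n=3$, until
$$j=\lceil4\varepsilon^{-2}\log(1/\kappa)\rceil$$
high offers have been made. Then adopt the policy of the scenario closer to the observed purchase frequency.

By Hoeffding's (1963) inequality, the choice is wrong with probability at most $e^{-j\varepsilon^2/2}\le\kappa^2$. The test ends at a time $\tau$ with $\mathbb E\tau\le Cj$, and it loses at most $j\beta$ in excess reward.

Equation (2) gives $u_n(1)\ge U/(1+\beta)^2$ for $n\le3$. So the regret in the optimistic scenario is at most
$$j\beta+U(Cj\beta+\kappa^2+2\beta).$$
In the pessimistic scenario it is at most $j\beta+\kappa^2\lambda A\varepsilon/\beta\le j\beta+C\kappa U$.

Now $j\beta\le256\lambda\kappa\log(1/\kappa)+\beta$, and $U\to\infty$ as $\beta\to0$. The ratio of this policy's regret to $\mathrm{Reg}^c$ is therefore at most $C\kappa\log(1/\kappa)+o(1)$. Choosing $\kappa$ small proves (iii). ∎

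### Proof of Proposition 2

Scale money so that $R=1$, and put $\varepsilon=q_o-q_p$. Constants $C$ depend only on $\lambda$ and $N$. Prices at $n\le N$ have absolute value at most $N$.

Let $\pi_p,\pi_o$ be the known-scenario policies. Let $J_i^\pi(n)$ be the value of $\pi\in\{\pi_p,\pi_o\}$ in scenario $i$, for $n\le N$. The expected time to empty the system is at most $C$, so $|J_i^\pi(n)-J_i^\pi(0)|\le C$. Subtracting the evaluation equations for the two scenarios then gives $|J_o^\pi-J_p^\pi|\le C\varepsilon/\beta$.

Each policy is optimal in its own scenario. Hence the loss $f=J_i^{\pi_i}-J_i^\pi$ satisfies
$$0\le f\le C\varepsilon/\beta,\qquad |f(n)-f(0)|\le C.$$
If $\varepsilon^2\le\beta$, either policy meets the claimed bound. If neither policy ever prices high from an empty start, their values do not depend on the scenario, and both have zero regret.

Otherwise, follow a policy $\pi$ that does price high until it has made
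$$j=\lceil2\varepsilon^{-2}\log(\varepsilon^2/\beta)\rceil$$
high offers, and then commit as in the previous proof. This is a consensus policy. From any state, a high offer occurs within one time unit with probability at least $1/C$, because the queue can empty and then refill to the first state where $\pi$ prices high. So the test ends at a time $\tau$ with $\mathbb E\tau\le Cj$.

The regret in either scenario is at most
$$f(0)-\mathbb E[e^{-\beta\tau}f(n_\tau)]+\frac{C\varepsilon}\beta e^{-j\varepsilon^2/2}\le C+C\varepsilon j+\frac C\varepsilon\le C\,\frac{1+\log(\varepsilon^2/\beta)}{\varepsilon}.$$
This is at most $C\beta^{-1/2}$, because $(1+2\log x)/x$ is bounded for $x=\varepsilon/\sqrt\beta\ge1$. ∎

### Proof of Lemma 2

The functions $u_0/\theta$ are convex and uniformly bounded. A subsequence therefore converges pointwise, and locally uniformly in the interior, to a convex function $g$. Every $u_n/\theta$ has the same limit.

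The posterior formulas give
$$s_n(y)/\eta=y[u_i(\hat y)-u_i(y)]-\nu(y)\,\frac{u_j(y)-u_j(y^-)}{y-y^-},\qquad y^-=y-\frac{\eta\nu(y)}{1-\eta y},$$
where $\{i,j\}=\{n,n+1\}$. Evaluate this at $y_\eta$. By convexity, the difference quotient eventually lies between the chord slopes of $u_j$ over $[y-2h,y-h]$ and $[y+h,y+2h]$, for any small fixed $h>0$. Letting $\eta\to0$ and then $h\to0$ places its limit points in $\theta[g'(y-),g'(y+)]$. ∎

### Proof of Lemma 3

The order estimates below are uniform in the belief.

For small $\eta$ we have $m_n>0$ for $n<N$. Lemma 1(ii) gives
$$m_n+n\eta\le-d\eta-(n-N)/2\qquad(n\ge N).$$
All excess rewards are thus at most $N\eta$. Hence $0\le u\le\lambda N\theta$, and $s_n=O(\eta)$ uniformly in $n$ by Lemma 1(i).

Downward induction using (3) and Lemma 1(ii) shows that rejection is strictly optimal for $n>N$. It also gives $L_N<0$ and
$$H_N=-\eta(1-\eta y)(d+u_{N+1}/\theta)+s_N.\tag{12}$$
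In a known scenario $s_N=0$, so rejection is strictly optimal at $N$ too.

Next, (2) at $n=0$ gives $u_1-u_0=O(\eta)$. Suppose that $u_n-u_{n-1}=O(\eta)$ for some $1\le n<N$. Then (2) gives $\phi_n=m_n+O(\eta)>0$. By (3), $H_n=(1-\eta y)L_n+O(\eta)$. Together these imply $L_n=m_n+O(\eta)$, that is, $u_{n+1}-u_n=O(\eta)$.

Consequently, rejection is strictly suboptimal below $N$ at every belief, the known size is $N$, and Lemma 2 applies. Moreover,
$$H_n-L_n=\eta(n-y\ell_n)+s_n+o(\eta)\qquad(1\le n<N).\tag{13}$$

Multiply (2) by $w_n/\lambda$ and sum over $0\le n\le N$. The differences of $u$ cancel because $w_{n+1}=\lambda w_n$. This leaves
$$\sum_{n=0}^N\frac{w_n}\lambda\,\beta u_n=\sum_{n=1}^{N-1}w_n(H_n-L_n)_++w_N(H_N)_+.$$
The weights on the left sum to one. Dividing by $\eta$ and using (12) and (13) proves (9).

In particular, $g=e$ at the endpoints. By convexity, the maximum of $u_n$ over beliefs tends to $\theta e(y_o)$. Lemma 1(i) now gives $S\le\sigma$. The last assertion follows from (12) and Lemma 2. ∎

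### Proof of Proposition 3

For each $N$ we choose the parameters in (7) and take $g$ and $S$ from Lemma 3. We find finitely many beliefs at which $S-g-d$ alternates strictly in sign, whichever one-sided derivative is used. With $N$ fixed, Lemma 3 then transfers these signs to $H_N$ for a sufficiently small $\eta$.

**Part (i).** Choose $\xi>0$ with $5\xi<1-\lambda$ and $2\sqrt{1-\lambda-5\xi}>\gamma$. Put $Y(x)=(1-\lambda)x/(1-x)$ and
$$y_o=Y(\xi),\qquad y_p=Y(1-\xi),\qquad \theta=\frac{4\xi(1-\xi)}{(1-\lambda)^2N},\qquad d=w_N.$$
Since $e(y_o)\le\sum_n n\lambda^{n+1}$, we have $\sigma=O(1/N)$.

The kinks of $e$ are the increasing points $y_n=n/\ell_n$. Consider the indices $i$ with
$$|2i/N-1|\le\sqrt{1-\lambda-5\xi}.\tag{14}$$
The ratios $i/N$ lie in a compact subset of $(\xi,1-\xi)$. We compute limits along an arbitrary sequence of such indices with $N\to\infty$ and $i/N\to x$. By compactness, the resulting strict inequalities hold for all these indices at once when $N$ is large.

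By (8),
$$\frac{\ell_i}N\to\frac{1-x}{1-\lambda},\qquad y_i\to Y(x),\qquad \ell_i(y_i-y_{i-1})=1+y_{i-1}(\ell_{i-1}-\ell_i)\to\frac1{1-x}.\tag{15}$$
Write $y=y_i-t(y_i-y_{i-1})$ with $0\le t\le1$.

*Step 1: the value of $g$.* We have
$$\frac{e(y)}{w_i}=\sum_{j=0}^{N-1-i}\lambda^j\big[t\ell_i(y_i-y_{i-1})+j+y(\ell_i-\ell_{i+j})\big].$$
The bracket is $O(1+j)$ and tends to $(t+j)/(1-x)$ for each fixed $j$.

For $n\le i-2$ and any belief $y'\ge y_{i-1}$, we have $n-y'\ell_n\le n-(i-1)\le-1$. Once $\sigma<1$, equation (9) therefore gives
$$0\le g(y')-e(y')\le\sigma\sum_{n=i-1}^Nw_n=o(w_i).\tag{16}$$
This holds at regular beliefs, and by continuity at the others. Dominated convergence now yields, uniformly in $t$,
$$\frac{g(y)}{w_i}\to\frac{\lambda+(1-\lambda)t}{(1-x)(1-\lambda)^2}.\tag{17}$$

*Step 2: the value of $S$.* The left side of (17) is convex in $t$, and its limit is affine. So its one-sided derivatives converge at each fixed $t\in(0,1)$. With (15), this gives
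$$\frac{-g'(y)}{Nw_i}\to\frac{1-x}{(1-\lambda)^2}.$$
By (16) and the monotonicity of $e$, both $g(y)$ and $g(\hat y)$ are $O(w_i)$. Hence $\theta y[g(\hat y)-g(y)]=o(w_i)$. Also,
$$\nu(y)\to\frac{(1-\lambda)^2(x-\xi)(1-\xi-x)}{(1-x)^2\,\xi(1-\xi)}.$$
Substituting in (6),
$$\frac{S(y)}{w_i}\to\frac{4(x-\xi)(1-\xi-x)}{(1-x)(1-\lambda)^2}.$$

*Step 3: the signs.* Since $d=o(w_i)$,
$$\frac{S(y)-g(y)-d}{w_i}\to\frac{(1-2\xi)^2-(2x-1)^2-\lambda-(1-\lambda)t}{(1-x)(1-\lambda)^2}.$$
At $t=\xi$ the numerator is at least $4\xi^2+\lambda\xi>0$, by (14). At $t=1-\xi$ it is at most $(1-2\xi)^2-(1-\xi)<0$.

Each interval $(y_{i-1},y_i)$ satisfying (14) thus contains a belief with a negative sign followed by one with a positive sign. There are $N\sqrt{1-\lambda-5\xi}+O(1)$ such intervals. For large $N$ this gives at least $\gamma N$ sign changes.

**Part (ii).** Now $w_n=1/(N+1)$ and $\ell_{N-j}=1/z_j$, where $z_j=2/(j(j+1))$. Fix an integer $J$, large in terms of $K$, and take
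$$y_o=Nz_{J+K+1},\qquad y_p=Nz_J,\qquad\theta=N^{-1/2},\qquad d=c\sqrt N,$$
with $c>0$ chosen below. Write $y=Nz$. As $N\to\infty$, uniformly on $[z_{J+K+1},z_J]$,
$$e(Nz)\to\tilde e(z)=\sum_{j\ge1}(1-z/z_j)_+.$$
Hence $\sigma=O(\sqrt N)$. For large $N$, the terms of (9) with $N-n\ge J+K+2$ vanish. Only boundedly many terms remain, so $0\le g-e=O(\sigma/N)\to0$.

By convexity, at each fixed $z$ that is not a kink of $\tilde e$,
$$\frac{(S-g-d)(Nz)}{\sqrt N}\to T(z)-c,\qquad T(z)=z[\tilde e(\hat z)-\tilde e(z)-(\hat z-z)\tilde e'(z)],$$
where $\hat z=z+(z_J-z)(z-z_{J+K+1})/z$. We have $T(z)>0$ if $(z,\hat z)$ contains a kink, and $T(z)=0$ otherwise.

For fixed $K$, the jump $\hat z-z$ is $O(J^{-4})$, whereas adjacent kinks are at least $4/(J+K+2)^3$ apart. So for large $J$, the function $T$ is positive just to the left of each of $z_{J+1},\dots,z_{J+K}$ and zero just to the right. Pick one such point on each side of each kink, and take $c$ below the $K$ positive values. For large $N$ this gives $2K-1\ge K$ sign changes.

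**Reachability.** In both constructions, $N-1-y_p\ell_{N-1}-\sigma>0$ for large $N$. By (13) and Lemma 1(i), the high price is then strictly optimal at $N-1$ at every belief, for small $\eta$.

Start from an interior value of $y$ above all the selected beliefs. Let patient customers fill the system to $N$, and then let service completions alternate with patient arrivals. The belief decreases toward $y_o$ in steps of size $O(\eta)$, and after each of these arrivals the queue length is $N$. A finite path of positive probability therefore visits queue length $N$ within $O(\eta)$ of each selected belief. By Lemma 3, the signs of $H_N$ at those visits are the ones found above. ∎

*The bound $2N$ for equation (9).* For $1\le k\le N$, let $W_k=\sum_{n=k}^{N-1}w_n<1$ and
$$I_k=\Big\{y:(1-W_k)g(y)\le\sum_{n=k}^{N-1}w_n(n-y\ell_n+d)\Big\}.$$
Each $I_k$ is an interval, because $g$ is convex. The expression $n-y\ell_n$ increases in $n$. So (9) shows that a regular belief with $S<g+d$ lies in some $I_k$, and one with $S>g+d$ lies in none. There are thus at most $2N$ sign changes.

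### Proof of Proposition 4

*The instance.* By (10), we can choose $r\in(N-1,N)$ so that
$$x=M-r>0,\qquad D=1+(\Lambda-1)(r-1)$$
satisfy $(1+2\sqrt\Lambda)x<D$. Put $\zeta=1/(1+\sqrt\Lambda)$, and choose $a$ strictly between $\sqrt\Lambda\,x$ and $D-(1+\sqrt\Lambda)x$. Set $y_o=1$. For a sufficiently small $y_p>0$,
$$(1-\zeta)a>\Lambda\zeta x+\Lambda y_p(M-1),\qquad \zeta(D-a)>x.\tag{18}$$
Take
$$q_p=\eta y_p,\qquad q_o=\eta,\qquad c_L=1,\qquad R=(1+\lambda)r,\qquad\beta=\eta/\theta.$$

Use the reference policy of size one. Its value is nonnegative, does not depend on $c_H$, and satisfies $\beta b_n\to\lambda r$ for each $n$. Choose $c_H$ so that $m_1=\lambda a\eta$. Then $c_H\to r$, so $c_L<c_H<R$ for small $\eta$.

*Step 1: the limit $\eta\to0$.* Lemma 1(ii) gives $m_n\le-1/2$ for $n\ge2$ and small $\eta$. All excess rewards are bounded above by a constant times $\eta$. Hence $u$ is bounded and $s_n=O(\eta)$, uniformly in $n$ and $y$.

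If $\phi_{n+1}=0$ and $n\ge2$, then $L_n<0$ and $H_n\le\eta y(R-n)+O(\eta)$. Since $y\ge y_p$, downward induction shows that rejection is strictly optimal beyond a queue length independent of $\eta$. Continuing downward with (2) and (3) gives $\phi_n=O(\eta)$ and $u_n-u_{n-1}=O(\eta)$ for every $n\ge1$. Thus Lemma 2 applies, $L_n<0$ for $n\ge2$, and, uniformly in $y$,
$$H_n=\eta y(r-n)+s_n+o(\eta).\tag{19}$$
Setting $s_n=0$ shows that the known size is $N$.

At a regular belief, (2) at $n=0$ gives $(u_1-u_0)/\eta\to g/\lambda$. At $n=2$ it gives $(u_2-u_1)/\eta\to\lambda(y(r-2)+S)_+-g$. At $n=1$ it then gives
$$\frac{1+\lambda}{\lambda^2}\,g=\max\big\{\lambda a+\lambda(y(r-2)+S)_+-g,\;y(r-1)+S\big\}.$$
With $G=(1+\lambda+\lambda^2)g/\lambda^3$, this is equivalent to
$$G=\Gamma(y,S):=\max\big\{a+(y(r-2)+S)_+,\;\Lambda(y(r-1)+S)\big\}.\tag{20}$$

*Step 2: large $\theta$.* Let $F$ be the affine function that equals $\Gamma(\cdot,0)$ at $y_p$ and at $1$. Convexity and (20) give $\Gamma(\cdot,0)\le G\le F$. Also $S\le G/\Lambda$, so $\mathcal LG=O(1/\theta)$.

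Along a sequence $\theta\to\infty$, the functions $G$ converge locally uniformly in the interior to a convex function $G_\infty$. Their derivatives converge almost everywhere, so $\mathcal LG_\infty=0$ almost everywhere. Hence $G_\infty$ is affine on $[y,\hat y]$ for almost every $y$. The interiors of these intervals cover $(y_p,1)$, so $G_\infty$ is affine there. The bounds $\Gamma(\cdot,0)\le G_\infty\le F$ meet at both endpoints, which forces $G_\infty=F$.

*Step 3: beliefs at which long queues are priced high.* The beliefs with $\alpha\le\zeta\le\bar\alpha$ form a compact interior interval $[\alpha_0,\zeta]$. It does not depend on $\eta$, because $\bar\alpha=\alpha/y$. On this interval, the first inequality in (18) gives
$$F\ge(1-\alpha)a+\alpha\Lambda(r-1)>\Lambda(\alpha+y_p)(M-1)\ge\Lambda y(M-1).$$
The second gives
$$\begin{aligned}F&\ge(1-\alpha)[a+y_p(r-2)]+\alpha\Lambda(r-1)\\&=a+y[r-2+\bar\alpha(D-a)]>a+y(M-2).\end{aligned}$$
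Together these say that $F>\Gamma(y,yx)$.

By continuity and Step 2, we can fix $c>0$ and a large $\theta$ such that $G>\Gamma(y,yx+c)$ on a neighborhood of $[\alpha_0,\zeta]$. Since $\Gamma$ is nondecreasing in its second argument, (20) gives $S>yx+c$ at the regular beliefs there.

Now apply Lemma 2, (19), and compactness. For a sufficiently small $\eta$, we obtain $H_n>0$ for all $1\le n\le M$ and all beliefs in a fixed smaller neighborhood $I$ of $[\alpha_0,\zeta]$. On $I$, the high price is therefore uniquely optimal at $2\le n\le M$, and rejection is suboptimal at $n=1$.

*Step 4: the path.* Start empty with prior $\alpha_0$. Two patient arrivals bring the queue length to two, with belief $\alpha_0$ or $\zeta$.

Suppose that the queue length is $n\in\{2,\dots,M\}$ and the belief lies in $[\alpha_0,\zeta]$. Let impatient customers arrive until the belief is first at most $\alpha_0$. They refuse, and each refusal lowers the belief by $O(\eta)$, so it stays in $I$. Then let one patient customer arrive. The queue length becomes $n+1$. For small $\eta$ the belief returns to $[\alpha_0,\zeta]$, because a purchase maps $\alpha_0$ to $\zeta$.

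Repeating this reaches $M+1$ after finitely many arrivals and no service completions, an event of positive probability.

Finally, let $\lambda\ge1$. Then $\Lambda\le3/2$, so $x<D/3\le(r+1)/6<r$. Hence $P_H(M)\ge2r-M=r-x>0$. Also $P_L(1)=R-c_H>0$. All prices on the path are positive. ∎
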